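# EXACT OPTIMAL SCALING OF BALLS AND POLYHEDRA: THE REMAINING CASES

Claude

*Autonomous unpublished manuscript*

Eaves and Freund solved several cases of the optimal containment and meet problems by linear or convex quadratic programming and left the other convex cases open. We classify all cases, for rational data and variable dimension. The two open containment cases are solved exactly in polynomial time, provided that half-spaces required to contain a ball of positive radius have normals of rational length. Under the same proviso the optimal scale in $\mathbb R^n$ has algebraic degree at most $2n+2$, and this is sharp for every $n\ge2$. Every case of the meet problem that admits a ball, except that of one ball meeting single balls, is PosSLP-hard. This includes deciding whether some unit ball meets given line segments.

*Key words:* Quadratic Programming, Optimal Scaling, Containment, Meet, Algebraic Degree, Straight-Line Programs.

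## 1. Introduction

A *cell* is a nonempty closed convex polyhedron or a closed Euclidean ball in $\mathbb R^n$. Eaves and Freund [6] posed two problems about cells.

**Optimal containment problem (OCP).** Given a finite union $\mathcal X$ and a finite intersection $\mathcal Y$ of cells, find
$$\inf\{s>0 \mid \mathcal X\subseteq s\mathcal Y+t\ \text{ for some } t\}.$$

**Optimal meet problem (OMP).** Given finite intersections $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_p$ of cells, find
$$\inf\{s>0\mid \text{for some } t,\ (s\mathcal X+t)\cap\mathcal Y_q\ne\emptyset,\ q=1,\dots,p\}.$$

They distinguished cases according to the kinds of cells present and reduced seven cases to linear or quadratic programs. They expected three further containment cases to be intractable, as was confirmed by Freund and Orlin [9] and by Gritzmann and Klee [11]; see also [12]. There remained two containment cases, in which $\mathcal Y$ mixes balls with polyhedra, and all other meet cases. These are convex programs, but no linear or quadratic formulation was found.

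Approximation methods for such programs are available, for example those of Brandenberg and Roth [4] for containment and of Zheng and Tan [19] for meeting by a ball. The exact methods known to us either fix the dimension [3, 15] or treat one ball against a family of balls [5, 8].

Theorem 3.1 solves both remaining containment cases exactly in polynomial time, under the rationality assumptions of Section 2. It also finds the largest degree of the optimal scale, which rules out formulations of the kind used in [6]. Theorem 4.1 shows that the meet problem behaves differently. Apart from allowing unequal radii, no case can be added to the list in [6] unless the sign of an integer given by an arithmetic circuit can be found in polynomial time.

## 2. Preliminaries

We use the representations of [6]. An *H-cell* is a set $\{x\mid Ax\le b\}$. A *W-cell* is a set $\{U\lambda+V\mu\mid e\lambda=1,\ \lambda\ge0,\ \mu\ge0\}$, where $e=(1,\dots,1)$. A *B-cell* is a ball $B(c,r)=\{x\mid\|x-c\|\le r\}$ with $r\ge0$.

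A *case* is a pair of words, such as (WB, HB). The first word lists the cells allowed in $\mathcal X$, and the second those allowed in $\mathcal Y$ or in each $\mathcal Y_q$. The letters H, W and B allow any number of cells of that kind, $\mathrm B_=$ allows any number of balls with a common radius, and $\mathrm B_1$ allows one ball. The meet case labelled $(\mathrm B_1,\mathrm B_=)$ in [6] has one ball in each $\mathcal Y_q$, so here it is part of $(\mathrm B_1,\mathrm B_1)$.

All data are rational, $n$ is part of the input, and time is measured in bit operations. For OCP we also assume:

**(N)** If $\mathcal X$ has a B-cell of positive radius, the rows of $A$ in each H-cell of $\mathcal Y$ have rational norms.

These norms already occur as coefficients in the linear program of [6], and (N) makes that program rational.

To *solve exactly* is to determine whether an optimum exists and, if so, to return

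- an integer polynomial and a rational interval in which the optimal scale is its only root, and
- rational functions over $\mathbb Q$ whose values at that root form an optimal translation.

A *straight-line program* is a sequence $z_0=1,z_1,\dots,z_L$ in which each later term is specified as the sum, difference or product of two earlier ones. *PosSLP* asks whether $z_L>0$. Comparing sums of square roots reduces to it [1]. No polynomial algorithm for it is known, and the known upper bounds lie in the counting hierarchy [1, 16]. Our hardness results use polynomial-time many-one reductions.

We need three standard facts.

**(F1)** A rational convex quadratic program can be solved in polynomial time, with a rational optimal solution if an optimum exists [13]. Multipliers are then found by linear programming.

**(F2)** Let $\mathcal R_D$ be the set of real roots of nonzero integer polynomials with degree at most $D$ and coefficients at most $2^D$ in absolute value. Distinct elements of $\mathcal R_D$ differ by more than $2^{-\pi(D)}$, for a fixed polynomial $\pi$ [2, Ch. 10].

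**(F3)** (Hilbert) If $\Psi\in\mathbb Q[\rho,s]$ is irreducible and involves $s$, the rational $\rho$ for which $\Psi(\rho,\cdot)$ is irreducible over $\mathbb Q$ are dense in $\mathbb R$ [14, Ch. 9].

Finally, a rational positive definite matrix factors as $R\Lambda R^{\mathsf T}$, with $R$ rational and $\Lambda$ positive, rational and diagonal. Write a diagonal entry $a/b$ as $ab/b^2$ and expand $ab$ in binary. Every power of two is a square or a sum of two equal squares, so the entry is a sum of polynomially many rational squares. Giving each square its own coordinate proves the following.

**Lemma 2.1** (Prescribed inner products). *Given a rational positive definite matrix $G$, one can find in polynomial time rational vectors, in some Euclidean space, whose Gram matrix is $G$.*

## 3. The optimal containment problem (OCP)

Cases (HWB, H) and (W, HW) are linear programs, and $(\mathrm B_1,\mathrm B_=)$, $(\mathrm B_=,\mathrm B_1)$ and $(\mathrm W,\mathrm B_1)$ are quadratic programs [6]. The cases left open there are (WB, HB) and (W, HWB).

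**Theorem 3.1** (Classification of OCP). *Let the data be rational and satisfy* (N).

(i) (Algorithm) *Cases* (WB, HB) *and* (W, HWB) *can be solved exactly in polynomial time.*

(ii) (Degree) *In these cases an optimal scale has degree at most $2n+2$ over $\mathbb Q$. The degree is at most $2$ if $\mathcal X$ is a single ball or $\mathcal Y$ has at most one B-cell.*

(iii) (Sharpness) *For every $n\ge2$, degree $2n+2$ occurs with $\mathcal X$ a set of $n+1$ points and $\mathcal Y$ an intersection of $n+1$ balls of equal radius.*

(iv) (Other cases) *In every case not contained in* (HWB, H), (WB, HB) *or* (W, HWB), *deciding whether the optimal value is at most a given rational is coNP-hard.*

Part (iv) is known [9, 11] and is included to complete the list. As in [6], the substitution $(s,t)\mapsto(1/s,-t/s)$ lets us work with
$$\text{OCP1}\qquad s^*=\sup\{s\mid s\mathcal X+t\subseteq\mathcal Y\text{ for some }t\}.$$

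### *Cases (WB, HB) and (W, HWB) of OCP are solvable in polynomial time*

If $\mathcal Y$ has no B-cell, the linear programs of [6] apply. So let its B-cells be $B(d_m,\rho_m)$, its H-cells be given by $(A_k,b_k)$, and its W-cells by $(U_l,V_l)$. Let $a_k$ be the vector of row norms of $A_k$.

Since $\mathcal Y$ is bounded, the problem is infeasible if $\mathcal X$ is unbounded. Since $\mathcal Y$ is convex, each bounded W-cell of $\mathcal X$ can be replaced by its generating points. Thus we may take $\mathcal X=\bigcup_jB(c_j,r_j)$, where all $r_j=0$ if $\mathcal Y$ has W-cells.

If $\mathcal X$ is one point, we need only test whether $\mathcal Y\ne\emptyset$, which the program below does at $s=0$. Otherwise, comparing diameters gives a rational upper bound $S$ of polynomial size on the feasible scales.

Let $\mathcal P$ be the polyhedron of all $(s,t)$ for which there are $\lambda_{jl},\mu_{jl}\ge0$ with
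$$\begin{gathered}
0\le s\le S,\qquad sr_j\le\rho_m,\qquad A_k(sc_j+t)+sr_ja_k\le b_k,\\
sc_j+t=U_l\lambda_{jl}+V_l\mu_{jl},\qquad e\lambda_{jl}=1
\end{gathered}$$
for all $j,k,l,m$. By (N) this system is rational. Put
$$g_{jm}(s,t)=\|t+sc_j-d_m\|^2-(\rho_m-sr_j)^2 .$$
For $s\ge0$ we have $s\mathcal X+t\subseteq\mathcal Y$ exactly when $(s,t)\in\mathcal P$ and all $g_{jm}(s,t)\le0$.

For fixed $s$, all the $g_{jm}$ have the same quadratic part $t\cdot t$. We move it to the objective, as in [6, Lemma 2.1], and obtain the convex quadratic program
$$\mathrm Q(s)\ \begin{cases}
v(s)=\displaystyle\min_{t,y}\ \ t\cdot t+y,\\[2pt]
\text{subject to}\quad g_{jm}(s,t)-t\cdot t\le y\ \text{ for all } j,m,\qquad (s,t)\in\mathcal P .
\end{cases}$$
Set $v(s)=+\infty$ if it is infeasible. A scale $s$ is then feasible exactly when $v(s)\le0$.

If $v(0)>0$, then $\mathcal Y$ is empty. Otherwise $\{s\mid v(s)\le0\}$ is the projection of a compact convex set and equals $[0,s^*]$. Compute $\hat s=\max\{s\mid(s,t)\in\mathcal P\}$ by linear programming. If $v(\hat s)\le0$, then $s^*=\hat s$ is rational and $\mathrm Q(\hat s)$ supplies $t$. Here and below, $s^*=0$ means that OCP is infeasible.

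Assume from now on that $v(\hat s)>0$. For $s^*<s\le\hat s$ the program $\mathrm Q(s)$ has a unique minimizing $t=t(s)$, and
$$v(s)>0,\qquad v(s)\to0\ \text{ as } s\downarrow s^*. \tag{1}$$
To obtain the limit, move along the segment in $\mathcal P$ from a point with $s=\hat s$ to a point with $s=s^*$ at which all $g_{jm}\le0$. This gives $\limsup v(s)\le0$. Since $g_{jm}(s,t(s))\le v(s)$, the vector $t(s)$ stays bounded as $s\downarrow s^*$, and each of its limit points is a feasible translation for $s^*$.

Split the free variables of $\mathrm Q(s)$, and write its equations as pairs of inequalities. The Kuhn–Tucker conditions take the form
$$w-M(s)z=q(s),\qquad w\ge0,\quad z\ge0,\quad w\cdot z=0, \tag{2}$$
where the entries of $M$ and $q$ are polynomials of degree at most two. Clear the denominators of the equations.

For a rational $s_0\in(s^*,\hat s]$, find a solution of (2) by (F1). Reduce its support until the corresponding columns are independent, which preserves complementarity, and extend these columns to a basis. This takes polynomial time. By Cramer's rule, the basis expresses each basic variable as a quotient of maximal minors of $[I,-M(s),q(s)]$. It expresses the objective as $\varphi(s)/\det(s)^2$, where $\varphi\in\mathbb Z[s]$ and $\det(s)$ is the determinant of the basis.

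Expansion of determinants gives a bound $D$ on the degrees and coefficient bit lengths of all these minors and all possible $\varphi$. This bound is polynomial in the input size and computable in advance.

Suppose that $(s^*,s_0]$ contains no point of $\mathcal R_D$. Then each minor either vanishes identically or has constant nonzero sign on this interval. The basic solution therefore satisfies (2) throughout the interval, and gives $t(s)$ and $v(s)$ there. By (1),
$$\varphi\not\equiv0,\qquad\varphi(s^*)=0. \tag{3}$$
Such an $s_0$ exists because $\mathcal R_D$ is finite. Hence $s^*\in\mathcal R_D$.

Now bisect $[0,\hat s]$, testing the sign of $v$, until
$$s^-\le s^*<s^+,\qquad s^+-s^-<2^{-\pi(D)}.$$
This takes polynomially many quadratic programs of polynomial size. By (F2), $s^*$ is the only point of $\mathcal R_D$ in $[s^-,s^+]$. So the basis found at $s_0=s^+$ gives a polynomial $\varphi$ satisfying (3), and $[s^-,s^+]$ isolates its root $s^*$.

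The same basis gives $t(s)$ as a vector of rational functions. They are bounded as $s\downarrow s^*$, so after cancelling common factors they are defined at $s^*$. Their values there form an optimal translation. This proves (i).

### *The optimal scale has degree at most $2n+2$*

We may assume that $s^*>0$ and that (1) holds. Fix a description of $\mathcal P$ by finitely many rational inequalities in $(s,t)$. Its size does not matter here.

For $s\in(s^*,\hat s]$, choose $(j,m)$ with $g_{jm}(s,t(s))=v(s)$. Then $t(s)$ minimizes $g_{jm}(s,\cdot)$ subject to $(s,t)\in\mathcal P$ and to all inequalities $g_{j'm'}\le g_{jm}$, which are linear in $t$. By convexity it also minimizes $g_{jm}(s,\cdot)$ on the affine space defined by the active constraints.

Choose a maximal independent set of $k\le n$ active constraints. In the variable $t'=t+sc_j-d_m$ they read $N(s)t'=f(s)$, where $N$ has degree at most one and $f$ has degree at most two. Therefore
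$$v(s)=f(s)^{\mathsf T}\bigl(N(s)N(s)^{\mathsf T}\bigr)^{-1}f(s)-(\rho_m-sr_j)^2, \tag{4}$$
with the first term absent if $k=0$.

There are finitely many choices of indices, so one choice serves along a sequence $s\downarrow s^*$. The right side of (4), multiplied by $\det(NN^{\mathsf T})$, is a rational polynomial of degree at most $2k+2$. By (1) it is positive along the sequence and vanishes at $s^*$. This proves the bound $2n+2$.

If $\mathcal X$ is one ball, translate its centre to $0$. The differences of the $g_{jm}$ are then affine in $(s,t)$ jointly. Thus $N$ is constant, $f$ is affine, and (4) is itself a quadratic polynomial.

If $\mathcal Y$ has one B-cell, translate its centre to $0$ and put $\sigma=1/s$, $\tau=t/s$. Then
$$g_{j1}/s^2=\|\tau+c_j\|^2-(\rho_1\sigma-r_j)^2 .$$
The differences of these functions, and the inequalities of $\mathcal P$ divided by $s$, are affine in $(\sigma,\tau)$. The same argument makes $v(s)/s^2$ quadratic in $\sigma$ along the sequence. This proves (ii). For a ball enclosing balls the quadratic equation is well known; see [8].

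### *Case $(\mathrm W,\mathrm B_=)$ of OCP attains degree $2n+2$*

Let $\mathcal X=\{u_0,\dots,u_n\}$ and $\mathcal Y=\bigcap_{i=0}^nB(d_i,\rho)$. Let $R(s)$ be the radius of the smallest ball containing all the points $d_i-su_j$. Then $s$ is feasible in OCP1 exactly when $R(s)\le\rho$.

Put $z_i(s)=d_i-su_i$. For $i=1,\dots,n$, let $z_i-z_0$ be the rows of a matrix $A(s)$, and let $\|z_i-z_0\|^2/2$ be the entries of a vector $h(s)$. The sphere through the $z_i$ has squared radius
$$\|A^{-1}h\|^2=\Phi/\Delta^2,\qquad\Delta=\det A,\quad\Phi=\|\operatorname{adj}(A)h\|^2 .$$
If the $u_i$ are affinely independent, then $\deg\Delta=n$ and $\deg\Phi=2n+2$. The ratio of the leading coefficients of $\Phi$ and $\Delta^2$ is then the squared radius of the sphere through the $u_i$.

Call $(u,d)$ *generic* if the $u_i$ are affinely independent and $\Phi,\Delta$ are coprime. By resultants, this is the nonvanishing of a polynomial in $(u,d)$. To see that the polynomial is not zero, take $z_0=0$ and
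$$A(s)=(I+J)\operatorname{diag}(s-1,\dots,s-n),$$
where $J$ is the matrix of ones. Using $(I+J)^{-1}=I-J/(n+1)$, we find
$$2(A^{-1}h)_k=\frac1{s-k}\Bigl(3(s-k)^2-\frac2{n+1}\sum_{l=1}^n(s-l)^2\Bigr).$$
For $n\ge2$ this has a pole at $s=k$. The roots $1,\dots,n$ of $\Delta$ are simple, so $\Phi$ is nonzero at each of them. Generic configurations therefore form a dense open set.

Now start with the $u_i$ at the vertices of a regular simplex inscribed in the unit sphere, and with $d_i=-u_i$. For $1\le s\le2$, the centre of the sphere through the $z_i$ is interior to their convex hull, and the points $d_i-su_j$ with $i\ne j$ lie strictly inside that sphere. By compactness these properties survive small perturbations. Hence for all nearby $(u,d)$,
$$R(s)^2=\Phi(s)/\Delta(s)^2\quad(1\le s\le2),\qquad R(1)<R(2).$$

Choose a nearby rational generic $(u,d)$ such that the sphere through the $u_i$ has squared radius twice a rational square. This is possible because rational points are dense on the sphere $\|x\|^2=2$, by projection from $(1,1,0,\dots,0)$, and we may apply rational scalings and translations.

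Then $\Phi/\Delta^2$ is not a square in $\mathbb Q(s)$. Since $\Phi$ and $\Delta$ are coprime, Gauss's lemma shows that $\Phi-\rho^2\Delta^2$ is irreducible in $\mathbb Q[\rho,s]$. By (F3) it stays irreducible for some rational $\rho\in(R(1),R(2))$. For this $\rho$ we have $1\le s^*\le2$ and $R(s^*)=\rho$. So $s^*$ and $1/s^*$ have degree $2n+2$, proving (iii).

### *Other cases of OCP*

A case outside the three named in (iv) contains $(\mathrm H,\mathrm W)$, $(\mathrm H,\mathrm B_1)$ or $(\mathrm B_1,\mathrm W)$. For completeness we give a short proof of their hardness.

Let $C$ be the oriented edge–vertex incidence matrix of a graph with $k$ vertices and maximum cut size $c$. Consider the H-cell $\mathcal Z=\{(Cz,z)\mid\|z\|_\infty\le1\}$. Its polar $\mathcal Z^\circ=\{(y,z)\mid\|C^{\mathsf T}y+z\|_1\le1\}$ is the sum of a cross-polytope and a subspace, so it is a W-cell of polynomial size.

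For convex sets symmetric about $0$, the translation $0$ is optimal. The pair ($\mathcal Z$, unit $\ell_1$-ball) therefore has value $2c+k$. The pairs $(\mathcal Z,B(0,1))$ and $(B(0,1),\mathcal Z^\circ)$ have value $\sqrt{4c+k}$. Maximum cut is NP-complete [10], and (iv) follows.

## 4. The optimal meet problem (OMP)

**Theorem 4.1** (Classification of OMP). *Let the data be rational and the dimension variable.*

(i) (Solvable cases) *Cases* (HW, HW) *and* $(\mathrm B_1,\mathrm B_1)$ *can be solved exactly in polynomial time.*

(ii) (Other cases) *In every case not contained in one of these two, deciding whether the optimal value is at most $1$ is PosSLP-hard. This holds already for each of the following families.*

- (a) *$\mathcal X$ is a unit ball and each $\mathcal Y_q$ is a line segment, in either representation.*
- (b) *$\mathcal X$ is a unit ball and each $\mathcal Y_q$ is an intersection of balls of radius $41/20$.*
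- (c) *$\mathcal X$ is one bounded H-cell and each $\mathcal Y_q$ is a unit ball.*
- (d) *$\mathcal X$ is one bounded W-cell and each $\mathcal Y_q$ is a unit ball.*
- (e) *$\mathcal X$ is an intersection of balls of radius $41/20$ and each $\mathcal Y_q$ is a unit ball.*

In any case not covered by (i), one word admits a ball while the other contains H, W, $\mathrm B_=$ or B. So the case contains one of the families (a)–(e).

### *Cases (HW, HW) and $(\mathrm B_1,\mathrm B_1)$ of OMP are solvable in polynomial time*

The first case is a linear program [6]. The second has a known reduction to containment; see [5]. Let $\mathcal X=B(c,r)$, $\mathcal Y_q=B(c_q,r_q)$ and $\rho=\max_qr_q$. The ball $B(x,sr)$ meets $\mathcal Y_q$ exactly when $B(x,sr+\rho)$ contains $B(c_q,\rho-r_q)$.

Theorem 3.1 finds the smallest ball $B(x^*,R^*)$ containing all the latter balls. If $r>0$, the optimal value is $\max\{0,(R^*-\rho)/r\}$, and when it is positive we take $t=x^*-sc$. If $r=0$, the value is $0$ when $R^*\le\rho$, and otherwise the problem is infeasible.

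### *Other cases of OMP are PosSLP-hard*

Tarasov and Vyalyi [18] encoded arithmetic circuits in semidefinite programs by means of additions and squarings. Rescaling a layered circuit to make its values small is also a known device; see [7]. We use both ideas.

The additional difficulty here is that each distance constraint involves the squares of *all* the variables. Their sum would overwhelm the tiny output of the circuit. We therefore add variables so that a positive definite form in all of them equals a short rational number, up to an error smaller than the output. The identity (5) below, which achieves this, is a sum of squares of Hurwitz's type, suggested by Reznick's mediated sets [17].

**Step 1: a program that only squares.** For a linear form $w$, let $|w|_1$ be the sum of the absolute values of its coefficients. A *squaring program* is a list of rational linear forms $w_1=0,w_2,\dots,w_N$ such that $w_q$ involves only $x_1,\dots,x_{q-1}$ and $|w_q|_1\le4$. For $0<\delta\le1/16$ its *run* is the vector $\bar x$ given by
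$$\bar x_1=\delta,\qquad\bar x_q=w_q(\bar x)^2\quad(q\ge2).$$
By induction $0\le\bar x_q\le\delta$.

Take a straight-line program $z_0,\dots,z_L$. After appending steps that compute $2z_L-1$, we may assume $L\ge1$ and $z_L\ne0$. Put $K=L+1$.

Whenever we need the square of a form $y_0$ in the existing variables, with $|y_0|_1\le3$, we append a *block* of $2K+1$ variables:
$$y_k=y_{k-1}^2\quad(1\le k\le K+1),\qquad y'_k=(y_k+y_{k+1})^2\quad(0\le k<K).$$
The required square is $y_1$. If $|\phi|_1\le4$ and $|\psi|_1\le2$, then squaring $(\phi+\psi)/2$ and $(\phi-\psi)/2$ expresses the product $\phi\psi$, on the run, as a difference of two variables.

We construct forms $\Lambda_{l,i}$, for $0\le i\le l\le L$, with $|\Lambda_{l,i}|_1\le2$ and $\Lambda_{l,i}(\bar x)=z_i\delta^{2^l}$. Start with $\Lambda_{0,0}=x_1$. For $i\le l$, obtain $\Lambda_{l+1,i}$ from the product $\Lambda_{l,i}\Lambda_{l,0}$. Obtain $\Lambda_{l+1,l+1}$ from $\Lambda_{l,i}\Lambda_{l,j}$ if $z_{l+1}=z_iz_j$, and from $(\Lambda_{l,i}\pm\Lambda_{l,j})\Lambda_{l,0}$ if $z_{l+1}=z_i\pm z_j$. This uses $J=O(L^2)$ blocks and ends with $\Lambda_{L,L}=x_{q'}-x_{q''}$ for some $q'\ne q''$.

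For one block define the linear forms $\pi_k=(y'_k-y_{k+1}-y_{k+2})/2$ and the quadratic form
$$E=y_1^2+\sum_{k=0}^{K-1}\bigl[2(y_k-\pi_k)^2+(y_{k+1}-y_{k+2})^2\bigr].$$
On the run, $\pi_k=y_ky_{k+1}$, so $y_k\pi_k=y_{k+1}^2$ and $\pi_k^2=y_{k+1}y_{k+2}$. The $k$th bracket then equals $2y_k^2-3y_{k+1}^2+y_{k+2}^2$. The sum telescopes to give
$$E-2y_0^2=-2y_K^2+y_{K+1}^2\qquad\text{on the run}. \tag{5}$$
Since $|y_0|\le4\delta\le\sqrt\delta$, the right side has absolute value at most $2\delta^{2^{L+1}}$.

Regarded as a form in independent variables $y_0,\dots,y_{K+1},y'_0,\dots,y'_{K-1}$, the form $E+y_0^2$ is positive definite: its vanishing forces all $y_k=0$ and then all $y'_k=0$. Let $C$ be the trace of the inverse of its matrix, rounded up. Then $C(E+y_0^2)$ is at least the sum of the squares of these variables.

Let $Z_j$ be the form $E-2y_0^2$ of block $j$, viewed as a form in $x$. Let $S_j$ be the sum of the squares of the variables of block $j$, and let $S_0=x_1^2$. As $y_0^2\le9\sum_{i<j}S_i$, we have
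$$CZ_j\ge S_j-27C\sum_{i<j}S_i .$$
With $\theta=27C+1$, put
$$Z=\theta^Jx_1^2+C\sum_{j=1}^J\theta^{J-j}Z_j .$$
In the resulting lower bound for $Z$, each $S_i$ has coefficient $\theta^{J-i}-27C\sum_{j>i}\theta^{J-j}=1$. Taking $\omega=\theta^J$ and $\Omega=2C\sum_j\theta^{J-j}$, we have proved the following.

**Lemma 4.2** (A nearly constant definite form). *In polynomial time one can construct a squaring program, indices $q'\ne q''$, a rational quadratic form $Z$ and positive integers $\omega,\Omega$ such that $Z(x)\ge\sum_qx_q^2$ for all $x$ and, for every $\delta\in(0,1/16]$,*
$$\bar x_{q'}-\bar x_{q''}=z_L\delta^{2^L},\qquad|Z(\bar x)-\omega\delta^2|\le\Omega\delta^{2^{L+1}}.$$

**Step 2: a quadratic function carrying the sign.** Set
$$\varepsilon=\frac1{100(N+1)},\quad\beta=1-\varepsilon^2,\quad\Gamma=\frac{54}{\varepsilon^2},\quad\mu=\frac1{6N},\quad Q=\Gamma Z+2\mu\sum_qw_q^2 .$$
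The construction has two versions. The *straight* version, for (a), (c) and (d), uses $\kappa=1$. The *round* version, for (b) and (e), uses $\kappa=2/(2+\beta)$. In both, $2/3\le\kappa\le1$.

Choose a rational $T>0$ of polynomial size with $Q(x)\le T^2\|x\|_\infty^2$. Nothing so far depends on $\delta$. We now fix a positive rational $\delta$ of polynomial size such that
$$\delta\le\tfrac1{16},\quad\Gamma\Omega\delta<\mu,\quad(\Gamma\omega+2)\delta\le\tfrac13\varepsilon^2,\quad T\delta\le\varepsilon,\quad4T^2\delta\le\mu. \tag{6}$$
Let $\delta_1=\delta$ and $\delta_q=0$ for $q\ne1$, and let $x_0$ and $w_0$ denote the zero form. Define
$$h(x)=\Gamma\bigl(Z(x)-\omega\delta^2\bigr)-2\mu\sum_{q=1}^N\bigl(x_q-\delta_q-w_q(x)^2\bigr)-\mu(x_{q'}-x_{q''}),$$
and let $\sigma=h(\bar x)$. The middle sum vanishes on the run. By Lemma 4.2 and (6),
$$\operatorname{sign}\sigma=-\operatorname{sign}z_L. \tag{7}$$

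For $q=0,\dots,N$, write
$$h(x)+\kappa(x_q-\delta_q)=Q(x)+\ell_q(x)+\gamma_q \tag{8}$$
with $\ell_q$ linear and $\gamma_q$ constant. By (6), $|\gamma_q|\le\varepsilon^2/3$. Also $\ell_q=\kappa x_q-\sum_{r=1}^N\mu_rx_r$, where $\mu_r\ge\mu$ and $\sum_r\mu_r=1/3$. For $y\in\mathbb R^N$ and $y^+=\max\{0,y_1,\dots,y_N\}$, it follows that
$$\max_{0\le q\le N}\ell_q(y)=\sum_r\mu_r(y^+-y_r)+(\kappa-\tfrac13)y^+\ge\mu\|y\|_\infty. \tag{9}$$

**Step 3: the cells.** By Lemma 2.1 there is a rational linear map $\iota$ from $\mathbb R^N$ into a Euclidean space with $\|\iota x\|^2=Q(x)$. Let $M$ be its image. For a rational linear form $\ell$, let $\ell^\sharp\in M$ be the rational vector with $\ell^\sharp\cdot\iota x=\ell(x)$. Since $Q(x)\ge\Gamma\sum x_q^2$, we have $\|\ell^\sharp\|^2\le|\ell|_1^2/\Gamma$.

For $q=0,\dots,N$ we want vectors $b_q,\nu_q,u_q$ whose projections on $M$ and whose Gram matrix are, respectively,
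$$\tfrac12\ell_q^\sharp,\quad-\tfrac\kappa8x_q^\sharp,\quad w_q^\sharp
\qquad\text{and}\qquad
\begin{pmatrix}1+\gamma_q&\beta&0\\ \beta&1&0\\0&0&1\end{pmatrix}. \tag{10}$$
This matrix has least eigenvalue at least $2\varepsilon^2/3$. The Gram matrix of the three projections has trace at most $18/\Gamma=\varepsilon^2/3$. The difference of the two matrices is therefore positive definite.

Apply Lemma 2.1 to this difference, using new coordinates for each $q$. We obtain three vectors spanning a space $D_q$ orthogonal to $M$ and to the other $D_r$. Adding them to the projections gives one triple satisfying (10), and subtracting them gives another. Denote these triples by $(b_i,\nu_i,u_i)$ with $i=(q,\pm)$, and put
$$c_i=\nu_i+b_i .$$
The projection of $\nu_i$ on $M$ has squared length at most $1/\Gamma$, so
$$\nu_i\cdot\nu_{i'}\le1/10\qquad(i\ne i'). \tag{11}$$

Let $F_i$ be a rational orthogonal basis of the orthogonal complement of $\{\nu_i,u_i\}$ in $M\oplus D_q$, scaled so that its $N+1$ vectors have lengths in $[1/8,1/4]$. For each $f\in F_i$, use further new coordinates to construct a rational vector $f'$ with $\|f\|^2+\|f'\|^2=(9/20)^2$. Let $\mathbb R^n$ be the space of all the coordinates used, and define
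$$\begin{aligned}
\mathcal S_i&=\{\nu_i+\lambda u_i\mid|\lambda|\le1/10\},\\
\mathcal K_{\rm H}&=\{x\in[-2,2]^n\mid\nu_i\cdot x+|f\cdot x|\le1\ \text{ for all } i \text{ and } f\in F_i\},\\
\mathcal K_{\rm B}&=\{x\mid\|x+\nu_i\|^2+2|f\cdot x|+2|f'\cdot x|\le4\ \text{ for all } i \text{ and } f\in F_i\}.
\end{aligned}$$
The set $\mathcal K_{\rm H}$ is an H-cell. Since $4+(9/20)^2=(41/20)^2$, the set $\mathcal K_{\rm B}$ is the intersection of the balls of radius $41/20$ with centres $-\nu_i\pm f\pm f'$. All these data are computed in polynomial time. The run $\bar x$ is used only in the analysis.

**Step 4: nearest points.** Put $\bar t=\iota\bar x$, so that $\|\bar t\|\le T\delta\le\varepsilon$. Fix $i=(q,\pm)$, omit the subscript $i$, and set
$$P=c+\bar t,\qquad w=u\cdot P=u\cdot\bar t=w_q(\bar x).$$
By (8) and (10),
$$\|P-\nu\|^2-1=\sigma+\kappa w^2. \tag{12}$$
Let $o$ be the component of $P$ orthogonal to $\nu$ and $u$. Since $\|b-\beta\nu\|^2=1+\gamma_q-\beta^2\le4\varepsilon^2$, we have $\|o\|\le3\varepsilon$. In each version we define a point $\xi$ in the plane spanned by $\nu$ and $u$, and put $g=P-\xi$.

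*Straight version.* Let $\xi=\nu+wu$. By (12), $\|g\|^2-1=\sigma$. Also $g=\alpha\nu+o$, where $\alpha=\beta+\nu\cdot\bar t\ge1/4$.

*Round version.* Let $A=\nu\cdot(P+\nu)=2+\beta+\nu\cdot\bar t$, so $A\ge5/2$. Let
$$\xi=-\nu+\frac{2(A\nu+wu)}{\sqrt{A^2+w^2}} .$$
Then $\|\xi+\nu\|=2$ and $g=\alpha(\xi+\nu)+o$, where $\alpha=\tfrac12\sqrt{A^2+w^2}-1\ge1/4$. Further,
$$\|g\|^2-1=\|P+\nu\|^2+3-4\sqrt{A^2+w^2},$$
and this has the same sign as
$$\bigl(\|P+\nu\|^2+3\bigr)^2-16A^2-16w^2=\bigl(\|P-\nu\|^2-1\bigr)\bigl(\|P+3\nu\|^2-1\bigr)-16w^2. \tag{13}$$
We have $16+8\beta=16/\kappa$ and $8\nu\cdot\bar t=-\kappa(w^2+\delta_q)$. Hence (12) gives
$$\|P+3\nu\|^2-1=\sigma+16/\kappa-\kappa\delta_q .$$
Since $\delta_qw=0$, expression (13) equals $\sigma\bigl(\|P+3\nu\|^2-1+\kappa w^2\bigr)$. The second factor is positive because $\nu\cdot(P+3\nu)=A+2$.

Thus in both versions $\|g\|-1$ has the sign of $\sigma$. In both, moreover,
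$$\|\xi-\nu\|\le|w|\le T\delta,\qquad\text{and hence}\qquad\|g-b\|\le2T\delta .$$
In the round version this follows because the angle between $\xi+\nu$ and $\nu$ is at most $|w|/A$.

Next we check membership. The straight point $\xi_i$ lies in $\mathcal S_i$. The points of $\mathcal S_i$ satisfy the constraints of $\mathcal K_{\rm H}$ with index $i$ with equality, and the round point $\xi_i$ does so for $\mathcal K_{\rm B}$. Every such point $x$ lies within $1/10$ of $\nu_i$ and is orthogonal to all $f'$. For another index $i'$, (11) gives $\nu_{i'}\cdot x\le0.2$, while $\|x\|\le1.1$ and $|f\cdot x|\le0.275$. The left sides of the constraints with index $i'$ are therefore at most $0.475$ for $\mathcal K_{\rm H}$ and $3.16$ for $\mathcal K_{\rm B}$. So $\mathcal S_i\subseteq\mathcal K_{\rm H}$, and the round point $\xi_i$ lies in $\mathcal K_{\rm B}$.

Finally, $\tilde f=o/\alpha$ lies in the span of $F_i$ and has length at most $12\varepsilon$. Each of its $N+1$ coefficients in this basis is at most $96\varepsilon$ in absolute value, so $\tilde f\in\operatorname{conv}(\pm F_i)$. Also $\tilde f\cdot\xi=0$.

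In the straight version, every $x\in\mathcal K_{\rm H}$ therefore satisfies $(\nu+\tilde f)\cdot(x-\xi)\le0$. In the round version, every $x\in\mathcal K_{\rm B}$ satisfies
$$4\ge\|x+\nu\|^2+2\tilde f\cdot x\ge4+2(\xi+\nu+\tilde f)\cdot(x-\xi).$$
Multiplying by $\alpha$ gives $g\cdot(x-\xi)\le0$ in both versions. We record what has been shown.

**Lemma 4.3** (Nearest points). *Let $\mathcal K=\mathcal K_{\rm H}$ in the straight version and $\mathcal K=\mathcal K_{\rm B}$ in the round version. For every $i$, the point $\xi_i$ and the vector $g_i=c_i+\bar t-\xi_i$ satisfy:*

(i) *$\xi_i\in\mathcal K$, and in the straight version $\xi_i\in\mathcal S_i\subseteq\mathcal K$;*

(ii) *$g_i\cdot(x-\xi_i)\le0$ for all $x\in\mathcal K$;*

(iii) *$\|g_i\|-1$ has the sign of $\sigma$, and $\|g_i-b_i\|\le2T\delta$.*

**Step 5: the reduction.** Let $\mathcal K_i$ be any compact sets with $\xi_i\in\mathcal K_i\subseteq\mathcal K$. We claim that
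$$z_L>0\iff\text{there is } t \text{ with }\operatorname{dist}(c_i+t,\mathcal K_i)\le1\text{ for all } i. \tag{14}$$

If $z_L>0$, then $\sigma<0$ by (7). So every $\|g_i\|<1$, and $t=\bar t$ works.

Suppose that $z_L<0$, so that every $\|g_i\|>1$, and that such a $t$ exists. By Lemma 4.3(ii),
$$g_i\cdot(c_i+t-\xi_i)\le\|g_i\|<\|g_i\|^2=g_i\cdot(c_i+\bar t-\xi_i).$$
Hence $g_i\cdot(t-\bar t)<0$ for all $i$. The vectors $g_{(q,+)}$ and $g_{(q,-)}$ lie in $M\oplus D_q$, with equal components in $M$ and opposite components in $D_q$. Let $\iota y$ be the projection of $t-\bar t$ on $M$. Averaging the two inequalities and using Lemma 4.3(iii) and (10), we get, for every $q$,
$$0>g_{(q,+)}\cdot\iota y\ge\tfrac12\ell_q(y)-2T^2\delta\|y\|_\infty .$$
By (9) and (6), the right side is nonnegative for some $q$. This contradiction proves (14).

For (a) and (b), take $\mathcal X=B(0,1)$ and $\mathcal Y_i=\mathcal K_i-c_i$, with $\mathcal K_i=\mathcal S_i$ and $\mathcal K_i=\mathcal K_{\rm B}$ respectively. A segment has both representations in polynomial size.

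For (c), (d) and (e), take $\mathcal Y_i=B(c_i,1)$ and let all $\mathcal K_i$ equal $\mathcal X$, where $\mathcal X$ is $\mathcal K_{\rm H}$, $\operatorname{conv}\bigcup_i\mathcal S_i$ and $\mathcal K_{\rm B}$ respectively.

In each instance the right side of (14) says that the scale $1$ is feasible, with translation $t$ in (a) and (b) and $-t$ in the others. Since $\mathcal X$ is convex, any scale above a feasible one is feasible. Since all the sets are compact, a positive infimum is attained. The optimal value is therefore at most $1$ exactly when $z_L>0$. This completes the proof of Theorem 4.1.

## 5. Remark

Each formulation in [6] consists of a linear or convex quadratic program together with arithmetic operations and square roots. If such a program has data in a real field and has an optimum, then a basic solution of its Kuhn–Tucker conditions gives an optimum in that field. Starting from rational data, any finite sequence of these steps thus produces only numbers whose degree is a power of two.

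Theorem 3.1(iii) gives an optimal scale of degree $6$ for three points and three equal discs in the plane. Hence neither (WB, HB) nor (W, HWB) has a formulation of this kind, although under (N) both can be solved exactly in polynomial time. This conclusion needs no complexity assumption.

The obstruction for OMP is conditional: a polynomial-time exact method for any case in Theorem 4.1(ii) would put PosSLP in P. We prove no matching upper bound for those cases. The theorem concerns exact solution in variable dimension, so it does not conflict with the approximation and fixed-dimension algorithms cited in Section 1.
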